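\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\def\T{\mathfrak{T}}
\def\R{\mathbb{R}}
\def\W{\mathcal{W}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Absolute continuity of the relative entropy along quantum dynamical semigroups and its failure for the fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that the relative entropy between two states evolving under a strongly continuous semigroup of quantum channels is absolutely continuous in time, provided that it is initially finite. Every nonnegative nonincreasing absolutely continuous function arises in this way. This gives the optimal form, for semigroups, of a continuity result of Shirokov.

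Our main example shows that the fidelity does not have this property. For any $\varepsilon>0$ we construct a semigroup on an infinite-dimensional space along which the fidelity of two states grows continuously from at most $\varepsilon$ to at least $1-\varepsilon$, while the integral of its derivative is at most $\varepsilon$.

We also determine all operator convex functions $f$ on $[0,+\infty)$ for which the Petz $f$-divergence, when initially finite, is absolutely continuous along every such semigroup.
\end{abstract}

\tableofcontents

\section{Introduction}

The loss of distinguishability of states $\rho$ and $\sigma$ under a channel $\Phi$ is measured by the relative entropy disturbance
$$
\Delta_\Phi(\rho,\sigma)=D(\rho\|\sigma)-D(\Phi(\rho)\|\Phi(\sigma)).
$$
Shirokov proved that this function is lower semicontinuous \cite{Sh}. One of his applications concerns an arbitrary quantum dynamical semigroup $\{\Phi_t\}$: if $D(\rho\|\sigma)$ is finite then the nonincreasing function
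\begin{equation}\label{Dt}
t\mapsto D(\Phi_t(\rho)\|\Phi_t(\sigma))
\end{equation}
has no jumps \cite[Section 4.1.2]{Sh}. He also asked which other divergences have a lower semicontinuous disturbance \cite[Section 5]{Sh}.

If $\sigma$ is stationary, the negative derivative of (\ref{Dt}) is Spohn's entropy production rate \cite{Spohn}. Continuity does not guarantee that this rate integrates to the total decrease, since a continuous monotone function may have a Cantor-type component. The closest result known to us is due to Wirth \cite[Theorem 2.6]{Wirth}. He proved that (\ref{Dt}) is differentiable, and computed its derivative, when $\sigma$ is faithful and stationary, $\rho$ lies in the domain of the generator and $C^{-1}\sigma\le\rho\le C\sigma$.

In this article we find how far Shirokov's statement about semigroups can be improved, both in regularity and in the choice of divergence.

We first show that, on pairs of states with finite relative entropy, the lower semicontinuity of the disturbance holds for sums of disturbances along chains of channels, uniformly over all chains (Theorem \ref{T1}). We deduce that the functions (\ref{Dt}) with $D(\rho\|\sigma)<+\infty$ are \emph{exactly} the nonnegative nonincreasing absolutely continuous functions (Theorem \ref{T2}).

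One might expect the same of the fidelity, which is bounded and uniformly continuous on pairs of states. Our main result, Theorem \ref{T3}, shows that this is false. For any $\varepsilon>0$ there are a semigroup (with an unbounded generator) and two states, each dominated by a multiple of the other, whose fidelity $F(t)$ satisfies
$$
F(0)\le\varepsilon,\qquad F(+\infty)\ge1-\varepsilon,\qquad \int_0^{+\infty}F'(t)\,dt\le\varepsilon .
$$
Thus almost orthogonal states become almost identical, and nearly all of this change takes place on a set of times of measure zero. The effect is impossible if the two evolving states commute at every time (Corollary \ref{C2}).

The same construction applies to the quantum Fisher information. It also gives a complete answer for the Petz $f$-divergences with $f$ operator convex on $[0,+\infty)$. Such a divergence, when initially finite, is absolutely continuous along all semigroups if and only if the integral representation of $f$ has no quadratic term and has an absolutely continuous measure (Theorem \ref{T4}).

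The proof of Theorem \ref{T1} is a vector-valued form of the Alicki--Fannes--Winter argument \cite{AF,Winter}. The construction uses Ameur's solution of the Calder\'on problem for Hilbert couples \cite{Am1,Am2} and the classical Markov chains that run through a countable ordered set \cite{Freedman}. It was suggested by the Larson--Davidson phenomenon, in which a small change of the scalar product changes the measure class of a continuous nest of subspaces \cite{Larson,Davidson}. No result about nests is used.

\section{Preliminaries}

\subsection{Basic notations}

All Hilbert spaces are separable. We write $\T(\H)$, $\T_+(\H)$ and $\S(\H)$ for the trace class, its positive cone and the set of states. A \emph{channel} is a completely positive trace-preserving linear map. A \emph{quantum dynamical semigroup} (QDS) is a semigroup $\{\Phi_t\}_{t\ge0}$ of channels on $\T(\H)$ such that $\Phi_0$ is the identity and $t\mapsto\Phi_t(\rho)$ is trace-norm continuous for each $\rho$. When a QDS is fixed we write $\rho_t=\Phi_t(\rho)$.

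The quantum relative entropy (QRE) $D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$ of two states is nonnegative, jointly convex, lower semicontinuous and nonincreasing under channels \cite{OP}. It satisfies Donald's identity \cite{Donald}: if $\bar\rho=\sum_ip_i\rho_i$ is a finite convex combination of states and $\omega$ is a state, then
\begin{equation}\label{Don}
\sum_ip_iD(\rho_i\|\omega)=\sum_ip_iD(\rho_i\|\bar\rho)+D(\bar\rho\|\omega).
\end{equation}

The \emph{fidelity} $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ of operators in $\T_+(\H)$ is continuous, jointly concave, nondecreasing under channels, additive over direct sums and multiplicative over tensor products.

We denote by $S_t$ the left shift on $L^2(\R_+)$, so that $(S_tg)(x)=g(x+t)$.

\subsection{The singular part of a monotone function}

An \emph{elementary set} is a finite union $E$ of disjoint bounded intervals $[u_k,v_k)\subset\R_+$. Its Lebesgue measure is denoted by $|E|$. For a bounded nonincreasing function $G$ on $\R_+$ put
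$$
G[E]=\sum_k\bigl(G(u_k)-G(v_k)\bigr),\qquad
\sg(G)=G(0)-G(+\infty)-\int_0^{+\infty}|G'(t)|\,dt .
$$
The quantity $\sg(G)$ is nonnegative and additive in $G$. It vanishes if and only if $G$ is absolutely continuous, that is, $G[E]\to0$ as $|E|\to0$. Since $G(t)+\int_0^t|G'|$ is nonincreasing,
\begin{equation}\label{sg}
\sg(G)\ge\limsup_{m\to+\infty}G[E_m]\qquad\textrm{whenever }|E_m|\to0 .
\end{equation}

\section{The main results}

\subsection{Uniform lower semicontinuity along chains of channels}

A \emph{chain} is a finite sequence $\Lambda_1,\dots,\Lambda_m$ of channels in which each channel acts on the output of the preceding one. For input states $\rho,\sigma$ with $D(\rho\|\sigma)<+\infty$ let
$$
\Delta_k(\rho,\sigma)=\Delta_{\Lambda_k}\bigl(\Lambda_{k-1}\circ\dots\circ\Lambda_1(\rho),\,\Lambda_{k-1}\circ\dots\circ\Lambda_1(\sigma)\bigr)
$$
be the disturbance at the $k$-th step.

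\begin{theorem}\label{T1}
Let $\rho,\sigma\in\S(\H)$ satisfy $D(\rho\|\sigma)<+\infty$. For any $\varepsilon>0$ there is $\delta>0$ such that
$$
\sum_{k=1}^m\max\{\Delta_k(\rho,\sigma)-\Delta_k(\rho',\sigma'),0\}\le\varepsilon
$$
for every chain, of any length $m$, and all states $\rho',\sigma'$ with $D(\rho'\|\sigma')<+\infty$, $\|\rho'-\rho\|_1\le\delta$ and $\|\sigma'-\sigma\|_1\le\delta$.
\end{theorem}

\begin{proof}
For $\alpha,\beta\in\T_+(\H)$ with traces $a,b$ consider the unnormalized Holevo quantity
$$
C(\alpha,\beta)=aD\Bigl(\frac\alpha a\Big\|\frac{\alpha+\beta}{a+b}\Bigr)+bD\Bigl(\frac\beta b\Big\|\frac{\alpha+\beta}{a+b}\Bigr),
$$
which is set to zero if $ab=0$. It does not increase under channels, and
$$
0\le C(\alpha,\beta)\le H(a,b)\doteq a\ln\frac{a+b}a+b\ln\frac{a+b}b .
$$
The function $H$ is nondecreasing in both arguments. By (\ref{Don}),
$$
C(\alpha+\gamma,\beta)+C(\alpha,\gamma)=C(\alpha+\beta,\gamma)+C(\alpha,\beta),
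$$
since both sides equal the unnormalized Holevo quantity of the triple $\alpha,\beta,\gamma$.

Fix a chain, and let $\mathbf c(\alpha,\beta)\in\R_+^m$ be the vector of successive decrements of $C$ along it. Its $\ell_1$-norm is at most $H(a,b)$. The last identity holds for $\mathbf c$ as well, so
$$
\|\mathbf c(\alpha+\gamma,\beta)-\mathbf c(\alpha,\beta)\|_{\ell_1}\le2H(a+b,\Tr\gamma).
$$
Using $\alpha+(\alpha'-\alpha)_+=\alpha'+(\alpha-\alpha')_+$ and the symmetry of $C$, we obtain for $\lambda\in(0,1)$
\begin{equation}\label{cvec}
\|\mathbf c(\lambda\rho,(1-\lambda)\sigma)-\mathbf c(\lambda\rho',(1-\lambda)\sigma')\|_{\ell_1}\le8H(1,\delta).
\end{equation}

Put $\omega_\lambda=\lambda\rho+(1-\lambda)\sigma$ and $R_\lambda(\rho,\sigma)=\lambda^{-1}D(\omega_\lambda\|\sigma)$. Identity (\ref{Don}) gives
$$
D(\rho\|\sigma)=\lambda^{-1}C(\lambda\rho,(1-\lambda)\sigma)+R_\lambda(\rho,\sigma),
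$$
and the same holds for $\rho',\sigma'$ and at every stage of the chain. The function $R_\lambda$ is nonnegative and does not increase under channels. Hence, by (\ref{cvec}), the sum in the theorem is at most
$$
R_\lambda(\rho,\sigma)+8\lambda^{-1}H(1,\delta).
$$
Finally, $0\le R_\lambda(\rho,\sigma)\le D(\rho\|\sigma)-D(\rho\|\omega_\lambda)$, so $R_\lambda(\rho,\sigma)\to0$ as $\lambda\to0$ by the lower semicontinuity of the QRE. It remains to choose $\lambda$ and then $\delta$.
\end{proof}

\subsection{The exact regularity of the QRE along a semigroup}

\begin{theorem}\label{T2}
{\rm A)} For any QDS and any states $\rho,\sigma$ with $D(\rho\|\sigma)<+\infty$ the function $G(t)=D(\rho_t\|\sigma_t)$ is absolutely continuous on $\R_+$.

{\rm B)} There is a QDS such that every nonnegative nonincreasing absolutely continuous function on $\R_+$ has the form $D(\rho_t\|\sigma_t)$ for some states $\rho,\sigma$.
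\end{theorem}

\begin{proof}
A) Consider the channels $\Theta_n=n\int_0^{+\infty}e^{-nu}\Phi_u\,du$, which converge strongly to the identity. For each $\tau>0$ we have
$$
\Theta_n=e^{-n\tau}\Phi_\tau\circ\Theta_n+(1-e^{-n\tau})\Theta'
$$
with some channel $\Theta'$. Let $G_n(t)=D(\Phi_t\Theta_n(\rho)\|\Phi_t\Theta_n(\sigma))$. Joint convexity and monotonicity give
$$
G_n(t)\le G_n(t+\tau)+n\tau D(\rho\|\sigma).
$$

Given $\varepsilon>0$, fix $n$ so large that Theorem \ref{T1} applies to $\rho'=\Theta_n(\rho)$ and $\sigma'=\Theta_n(\sigma)$. For an elementary set $E$, take the chain $\Lambda_k=\Phi_{t_k-t_{k-1}}$, where $0=t_0<t_1<\dots<t_m$ include all endpoints of $E$. Then
$$
G[E]\le G_n[E]+\varepsilon\le nD(\rho\|\sigma)|E|+\varepsilon .
$$
Since $n$ does not depend on $E$, the function $G$ is absolutely continuous.

B) On $\mathbb Ce\oplus\bigl((\mathbb C\oplus L^2(\R_+))\otimes\mathbb C^2\bigr)$ put $V_t=1\oplus((1\oplus S_t)\otimes I)$ and
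\begin{equation}\label{shift}
\Phi_t(\varrho)=V_t\varrho V_t^*+\Tr[(I-V_t^*V_t)\varrho]\,\pr e .
\end{equation}
This is a QDS, since $\{V_t\}$ is a strongly continuous contraction semigroup fixing $e$. Let $G$ be the given function. We may assume $G(0)>0$. Take qubit states $\alpha,\beta$ with $D(\alpha\|\beta)=G(0)$ and the unit vector
$$
\xi=G(0)^{-1/2}\bigl(\sqrt{G(+\infty)}\oplus\sqrt{-G'}\bigr).
$$
For $\rho=\pr\xi\otimes\alpha$ and $\sigma=\pr\xi\otimes\beta$ we get $D(\rho_t\|\sigma_t)=\|(1\oplus S_t)\xi\|^2G(0)=G(t)$.
\end{proof}

\begin{remark}
The continuity result in \cite{Sh} holds for all strongly continuous families of channels. The semigroup property is essential in Theorem \ref{T2}A, as is seen from erasure channels whose erasure probability is the Cantor function of time.
\end{remark}

\subsection{A semigroup with almost entirely singular growth of the fidelity}

\begin{theorem}\label{T3}
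For any $\varepsilon>0$ there exist a QDS and states $\rho,\sigma$, with $C^{-1}\sigma\le\rho\le C\sigma$ for some $C>0$, such that the continuous nondecreasing function $F(t)=F(\rho_t,\sigma_t)$ satisfies
$$
F(0)\le\varepsilon,\qquad F(+\infty)\ge1-\varepsilon,\qquad\int_0^{+\infty}F'(t)\,dt\le\varepsilon .
$$
\end{theorem}

The proof occupies the rest of this section. A particle moves through an ordered set of sites and carries a quantum register, which is gradually degraded. The contribution of a site to the fidelity depends on the register and on a ratio $s$ of two populations. We cut each degradation into many steps so that an arbitrarily small change of $s$ determines which steps cause the loss. A weak source then adjusts $s$ according to the particle's arrival time, so that the loss falls in a small set of times whenever the particle arrives. Iteration makes this set null.

\subsubsection{Labels and admissible functions}

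Put $b_j=j^{-3/2}/\sum_{k\ge1}k^{-3/2}$ for $j\ge1$. For a finitely supported real sequence $d$ let
$$
r_d(x)=\sum_j\frac{d(j)}{x+b_j}\quad(x\ge0),\qquad\|d\|=\sum_j\frac{|d(j)|}{b_j}.
$$
Let $\mathcal V$ be the space of such sequences with zero sum. For $d\in\mathcal V$ the function
$$
\hat r_d(x)=(x+b_1)(x+b_2)r_d(x)
$$
extends continuously to $[0,+\infty]$. We write $d\succ0$ if $\hat r_d>0$ on $[0,+\infty]$.

A \emph{label} is a finitely supported probability distribution on $\{1,2,\dots\}$. For labels, $w\succ w'$ means $w-w'\succ0$, and $w\succeq w'$ allows also $w=w'$.

Fix an integer $n\ge2$ and put $c=b_n$. Let $w^+$ and $w^-$ be the point masses at $n$ and at $1$, so that $w^+\succ w^-$. Let $\W$ be the convex set of labels with $r_w(0)<2/c$. It contains $w^+$, and with each label it contains all smaller ones. We write $\langle m,r\rangle=\int r\,dm$.

\begin{definition}\label{adm}
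A bounded function $\Psi:\W\times[1/2,+\infty)\to\R_+$ is \emph{admissible} if the following conditions hold.
\begin{itemize}
\item[(a)] Each function $\Psi(w,\cdot)$ is convex, nonincreasing and continuously differentiable.
\item[(b)] There are nonzero finite positive measures $m_{w,s}$ on $(0,+\infty)$ such that $w\mapsto\langle m_{w,s},r_d\rangle$ is $\|\cdot\|$-continuous for all $s$ and $d\in\mathcal V$, and
$$
\Psi(w,s)-\Psi(w',s)=\int_0^1\langle m_{\theta w+(1-\theta)w',s},\,r_{w-w'}\rangle\,d\theta .
$$
\item[(c)] Lebesgue almost every pair $(s,s')$ is \emph{separated}, which means that $m_{w,s}\perp m_{w,s'}$ for all $w\in\W$.
\end{itemize}
\end{definition}

By (b), $w\succ w'$ implies $\Psi(w,s)>\Psi(w',s)$. The simplest example is $\Psi(w,s)=r_w(s)$, for which $m_{w,s}$ is the point mass at $s$.

\begin{lemma}\label{split}
Let $\Psi$ be admissible, let $w\succ w'$ in $\W$, and let $s_1,\dots,s_K$ be pairwise separated. For any $\delta>0$ there are labels $w=v_0\succeq v_1\succeq\dots\succeq v_L=w'$ such that
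$$
\sum_{l\not\equiv k\ (\mathrm{mod}\,K)}\bigl[\Psi(v_{l-1},s_k)-\Psi(v_l,s_k)\bigr]\le\delta,\qquad k=1,\dots,K .
$$
\end{lemma}

\begin{proof}
Put $d=w-w'$ and fix a point $v$ of the segment $[w',w]$. The finite measures $r_d\,m_{v,s_k}$ are pairwise singular. So, up to arbitrarily small mass, they are carried by disjoint compact sets. Hence there are strictly positive continuous functions $\chi_1,\dots,\chi_K$ on $[0,+\infty]$ with sum $1$ such that $\langle m_{v,s_k},\chi_lr_d\rangle<\delta/(3K)$ for $l\ne k$.

By Lemma \ref{dense} below, we can approximate $\chi_l\hat r_d$ uniformly by $\hat r_{d^l}$ with $d^l\in\mathcal V$, for $l<K$. Setting $d^K=d-\sum_{l<K}d^l$, we obtain a decomposition
\begin{equation}\label{dec}
d=d^1+\dots+d^K,\qquad d^l\succ0,\qquad\langle m_{v,s_k},r_{d^l}\rangle<\frac{\delta}{3K}\quad(l\ne k).
\end{equation}
By (b), the inequalities persist in a neighbourhood of $v$. Compactness of the segment gives finitely many decompositions and a radius $R>0$ with the following property: for each point of the segment, one of them satisfies (\ref{dec}) for all $v\in\W$ within distance $R$ of this point.

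Let $u$ be the uniform distribution on a finite set containing the supports of $w$, $w'$ and all the sequences $d^l$ involved. Put
$$
y(\theta)=(1-\eta)(w-\theta d)+\eta u .
$$
Choose first $\theta_0\in(0,1/2)$ and then $\eta>0$ so small that:
\begin{itemize}
\item $w\succ y(\theta_0)$ and $y(1-\theta_0)\succ w'$;
\item each of these two steps decreases every $\Psi(\cdot,s_k)$ by at most $\delta/3$;
\item $\|y(\theta)-(w-\theta d)\|<R/2$ for all $\theta\in[0,1]$.
\end{itemize}
The second requirement can be met because, by (b), $\Psi(\cdot,s_k)$ is continuous on the labels in $\W$ supported in a fixed finite set.

Cut $[\theta_0,1-\theta_0]$ into $N$ equal parts and put $\gamma=(1-\eta)(1-2\theta_0)/N$. On a part $[\theta,\theta']$ use the decomposition assigned to $w-\theta d$, and pass from $y(\theta)$ to $y(\theta')$ by subtracting $\gamma d^1,\dots,\gamma d^K$ in turn. For large $N$ all intermediate points have positive coordinates on the support of $u$ and lie within distance $R$ of $w-\theta d$. They are labels smaller than $w$, and so belong to $\W$.

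By (b) and (\ref{dec}), subtracting $\gamma d^l$ with $l\ne k$ decreases $\Psi(\cdot,s_k)$ by at most $\delta/(3KN)$. All such steps together contribute at most $\delta/3$. Add the two end steps, and repeat $w$ at the beginning so that the first subtraction has index $1$ modulo $K$. This gives the required sequence.
\end{proof}

The next lemma is a density statement of the classical M\"untz--Sz\'asz type.

\begin{lemma}\label{dense}
The space $\{\hat r_d\,|\,d\in\mathcal V\}$ is dense in the real space $C[0,+\infty]$.
\end{lemma}

\begin{proof}
This space contains $(x+b_2)/(x+b_j)$ for $j\ge2$. Hence it contains $1$ and $1/(x+b_j)$ for $j\ge3$. Suppose a finite signed measure $\nu$ annihilates it. The function
$$
\varphi(\zeta)=\int_{[0,+\infty)}\frac{\zeta}{x+\zeta}\,\nu(dx)
$$
is analytic off $(-\infty,0]$ and bounded for $|\arg\zeta|<3\pi/4$. So $\varphi(z^{3/2})$ is bounded and analytic in the right half-plane. It vanishes at the points $b_j^{2/3}=\mathrm{const}/j$, $j\ge3$, which violate the Blaschke condition. Thus $\varphi\equiv0$, and $\nu$ vanishes on $[0,+\infty)$ by uniqueness of the Stieltjes transform. Since $\nu$ annihilates $1$, it is zero.
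\end{proof}

\subsubsection{A Markov chain with a singular profile}

\begin{definition}
A \emph{scheme} is a finite or countable linearly ordered set $I$ of \emph{sites}, with a first site $o$ and a last site $*$, equipped with:
\begin{itemize}
\item labels $w_i$ such that $w_o=w^+$, $w_*=w^-$ and $w_i\succeq w_j$ for $i<j$;
\item times $\tau_i>0$, $i\ne*$, with $\sum_i\tau_i<+\infty$;
\item nonnegative \emph{sources} $g_i\in L^1(\R_+)$ with $g_o=g_*=0$ and $\sum_i\|g_i\|_1<1$.
\end{itemize}
\end{definition}

Let $\xi_i$ be independent exponential random variables with means $\tau_i$, and let $\xi_*=+\infty$. For $i\le j$ put
$$
T_{ij}=\sum_{i\le k<j}\xi_k,\qquad P_{ij}(t)=\mathrm{Prob}\{T_{ij}\le t<T_{ij}+\xi_j\}.
$$
These are the transition probabilities of a Markov chain visiting the sites in order (cf.\ \cite{Freedman}):
\begin{equation}\label{CK}
\sum_{j\ge i}P_{ij}(t)=1,\qquad P_{ik}(t+s)=\sum_{i\le j\le k}P_{ij}(t)P_{jk}(s).
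\end{equation}
Indeed, let $i\ne*$. The intervals $[T_{ij},T_{ij}+\xi_j)$, $i\le j<*$, are disjoint subsets of $[0,T_{i*})$ with total length $T_{i*}$, which is almost surely finite. So the times at which no site is occupied form a set $\xi_i+Z$, where $Z$ is a Lebesgue null set independent of $\xi_i$. A fixed $t$ belongs to this set with probability zero, which gives the first identity. The second follows from the lack of memory of the exponential law.

Define the populations
$$
p_j(t)=P_{oj}(t),\qquad q_j(t)=p_j(t)+\sum_{i\le j}\int_0^tP_{ij}(t-u)g_i(u)\,du .
$$
Given an admissible $\Psi$, put $\psi_w(p,q)=p\,\Psi(w,q/p)$ for $0<p\le q$, and $\psi_w(0,q)=0$. Condition (a) implies $s|\partial_s\Psi|\le2\sup\Psi$ for $s\ge1$. Hence all the functions $\psi_w$ are Lipschitz for the $\ell_1$-norm, with the common constant $A=3\sup\Psi$. The \emph{profile} of the scheme is
$$
G(t)=\sum_{j\in I}\psi_{w_j}(p_j(t),q_j(t)).
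$$

\begin{proposition}\label{P1}
For any admissible $\Psi$ and any $\varepsilon>0$ there is a scheme whose profile is continuous and nonincreasing and satisfies
$$
G(0)=\Psi(w^+,1),\qquad|G(+\infty)-\Psi(w^-,1)|\le\varepsilon,\qquad\int_0^{+\infty}|G'(t)|\,dt\le\varepsilon .
$$
\end{proposition}

\begin{proof}
Consider first a finite scheme. For $i\ne*$ let $i'$ be the next site, and let $z_i=(p_i,q_i)/\tau_i$ be the \emph{outflow} from $i$. With $z_*=0$ we have, almost everywhere,
\begin{equation}\label{fwd}
\frac{d}{dt}(p_o,q_o)=-z_o,\qquad\frac{d}{dt}(p_{i'},q_{i'})=z_i+(0,g_{i'})-z_{i'} .
\end{equation}
Introduce the nonnegative integrable \emph{loss rates}
$$
\ell_i(t)=\psi_{w_i}(z_i(t))-\psi_{w_{i'}}(z_i(t)),\qquad\ell=\sum_{i\ne*}\ell_i .
$$
All $p_j(t)$ are positive for $t>0$. By convexity and homogeneity, $\nabla\psi_w(z)\cdot y\le\psi_w(y)$, with equality if $y$ is a nonnegative multiple of $z$. Also $\partial_q\psi_w\le0$. So (\ref{fwd}) gives
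$$
\frac d{dt}\psi_{w_o}(p_o,q_o)=-\psi_{w_o}(z_o),\qquad
\frac d{dt}\psi_{w_{i'}}(p_{i'},q_{i'})\le\psi_{w_{i'}}(z_i)-\psi_{w_{i'}}(z_{i'}).
$$
Summation yields $G'\le-\ell$. The profile of a finite scheme is locally absolutely continuous. It is therefore nonincreasing, and
\begin{equation}\label{lower}
G[E]\ge\int_E\ell(t)\,dt\qquad\textrm{for every elementary set }E .
\end{equation}

Put $\Gamma=\Psi(w^+,1)-\Psi(w^-,1)$ and $\eta=\min\{\varepsilon,1\}/4$. Start with the scheme $I_0=\{o,*\}$, $\tau_o=1$. Its profile is $G_0(t)=\Psi(w^-,1)+\Gamma e^{-t}$ and its loss rate is $\ell^{(0)}(t)=\Gamma e^{-t}$.

Repeated use of Lemma \ref{refine} below gives finite schemes $I_0\subset I_1\subset\cdots$, with profiles $G_m$ and loss rates $\ell^{(m)}$, and elementary sets $E_m$. At the $m$-th step we take
$$
\delta=2^{-m}\eta/(1+\nu_1+\dots+\nu_{m-1}),
$$
where $\nu_k$ is the number of intervals in $E_k$. Then $|E_m|\to0$ and, by induction, $\int_{E_m}\ell^{(m)}\ge\Gamma-\eta$.

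The functions $G_m$ converge uniformly to a continuous nonincreasing function $G$ with
$$
G(0)=\Psi(w^+,1),\qquad\sup|G-G_0|\le\eta,\qquad\sup|G-G_m|\le\eta/(1+\nu_m).
$$
By (\ref{lower}), $G[E_m]\ge\Gamma-3\eta$. So $\sg(G)\ge\Gamma-3\eta$ by (\ref{sg}). Since $G(0)-G(+\infty)\le\Gamma+\eta$, we obtain $\int|G'|\le4\eta$.

It remains to check that $G$ is the profile of the scheme $I=\bigcup_mI_m$. For $i<j$ the variable $T_{ij}$ computed in $I_m$ increases to the one computed in $I$, which has no atoms. Hence $P_{ij}(t)$ computed in $I_m$ converges to its value in $I$ for all $i\le j$ and $t$. By (\ref{CK}) and Scheff\'e's lemma, the convergence holds in $\ell_1$ with respect to $j$. By dominated convergence, the populations $p(t)$ and $q(t)$ converge in $\ell_1(I)$. The common Lipschitz bound on $\psi_w$ completes the proof.
\end{proof}

\begin{lemma}\label{refine}
Consider a finite scheme with profile $G$ and loss rate $\ell$, and let $\delta>0$. One can insert finitely many sites, leaving the data of the old sites unchanged, so that the new profile $\tilde G$ and loss rate $\tilde\ell$ satisfy
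$$
\sum_{\mathrm{new}\ j}(\tau_j+\|g_j\|_1)\le\delta,\qquad\sup|\tilde G-G|\le\delta,\qquad\int_E\tilde\ell\ge\int_0^{+\infty}\ell-\delta
$$
for some elementary set $E$ with $|E|\le\delta$.
\end{lemma}

\begin{proof}
Fix a small $\eta\in(0,1)$. We first treat one pair $i,i'$ of neighbouring sites with $w_i\succ w_{i'}$. Write $z_i=(\alpha,\beta)$. Here $\alpha$ is a probability density that is positive for $t>0$, and $\beta\ge\alpha$ is integrable. Functions of time are extended by zero to $t<0$.

\emph{Choice of parameters.} We make the following choices in order.
\begin{enumerate}
\item Take $T\ge1$ such that the integral of $\ell_i$ outside the set
$$
B=\{t\in(0,T)\,|\,\beta(t)\le T\alpha(t)\}
$$
is at most $\eta$. Take an integer $J\ge(T+1)/\eta$.
\item By condition (c), take pairwise separated numbers $s_1<\dots<s_K$, where $J$ divides $K$, such that $s_1<1$, $s_K>T+\eta$ and all gaps are less than $\eta/J$. Each interval $[s,s+\eta]$ with $1\le s\le T$ then contains $J$ consecutive points $s_k$.
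\item Take labels $w_i=v_0\succeq\dots\succeq v_L=w_{i'}$ from Lemma \ref{split}, with error $\eta$.
\item Take $\tau\in(0,\eta/L]$ such that $\|z_i(\cdot-L\tau)-z_i\|_{L^1}\le\eta$.
\end{enumerate}

\emph{The source.} For $t\in B$ let $k(t)$ be the least index $k$ such that
$$
s_k\ge\beta(t)/\alpha(t)\qquad\textrm{and}\qquad k+\lfloor t/\tau\rfloor\equiv0\pmod J .
$$
Put $g(t)=s_{k(t)}\alpha(t)-\beta(t)$ on $B$, and $g=0$ elsewhere. Then $0\le g\le\eta\alpha$. The flow $y=z_i+(0,g)$ equals $\alpha(t)(1,s_{k(t)})$ on $B$.

\emph{The new sites.} Between $i$ and $i'$ insert $L$ consecutive groups of $M$ sites, each site having time $\tau/M$. The sites of the $l$-th group have label $v_{l-1}$. The first new site has source $g$, and the others have no source.

The outflow from the $l$-th group is the convolution of $y$ with a probability density of mean $l\tau$ and variance $l\tau^2/M$. As $M\to+\infty$ it tends to $y(\cdot-l\tau)$ in $L^1$. Hence the sum of the loss rates of the new sites tends in $L^1$ to
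$$
\ell_\infty(t)=\sum_{l=1}^L(\psi_{v_{l-1}}-\psi_{v_l})(y(t-l\tau)).
$$

\emph{Concentration of the loss.} The elementary set
$$
E_i=\{t\in[0,T+1)\,|\,\lfloor t/\tau\rfloor\equiv0\ (\mathrm{mod}\ J)\}
$$
has measure at most $(T+1)/J+\tau\le2\eta$. If $t\in B$ and $l\equiv k(t)\pmod K$, then $t+l\tau\in E_i$. Therefore
\begin{align*}
\int_{E_i}\ell_\infty
&\ge\int_B\alpha(t)\sum_{l\equiv k(t)\ (\mathrm{mod}\,K)}\bigl[\Psi(v_{l-1},s_{k(t)})-\Psi(v_l,s_{k(t)})\bigr]dt\\
&\ge\int_B(\psi_{w_i}-\psi_{w_{i'}})(y(t))\,dt-\eta
\;\ge\;\int_0^{+\infty}\ell_i-(2+2A)\eta .
\end{align*}
Fix $M$ so large that the loss rates of the new sites satisfy the same bound with $(3+2A)\eta$, and that the new flow into $i'$ differs from $z_i$ by at most $3\eta$ in $L^1$.

\emph{Effect on the other sites.} The populations of sites $j\le i$ are unchanged. By (\ref{fwd}), the new sites have total population $\sum_j(p_j+q_j)\le4\eta$ at every time. The populations of the sites $j\ge i'$ change by at most $3\eta$ in $\ell_1$, and each of their outflows changes by at most $3\eta$ in $L^1$. Thus the profile changes by at most $7A\eta$, and each later loss rate changes by at most $6A\eta$ in $L^1$.

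Now apply this procedure to all neighbouring pairs of the original scheme that have different labels, \emph{in increasing order}. A later insertion does not affect the loss rates of the sites inserted earlier. Let $E$ be the union of the sets $E_i$. All accumulated errors are bounded by $\eta$ times a constant that depends only on $A$ and on the number of original sites. A sufficiently small $\eta$ gives the claim.
\end{proof}

\subsubsection{Quantum realization of a scheme}

For a label $w$ let $k$ be the largest point of its support. Put $\H_w=\mathbb Ce\oplus\mathbb C^{k+1}$. On the second summand define the state and the unit vector
$$
N_w=\mathrm{diag}\Bigl(b_1,\dots,b_k,\sum_{j>k}b_j\Bigr),\qquad h_w=\bigl(\sqrt{w(1)},\dots,\sqrt{w(k)},0\bigr).
$$
Then $\langle h_w|(N_w+x)^{-1}|h_w\rangle=r_w(x)$ for $x>0$.

We use the following finite-dimensional case of Ameur's theorem \cite{Am1}, \cite[Theorem 2.1]{Am2}.\footnote{That theorem says that pointwise domination of the quadratic $K$-functionals of two vectors in regular Hilbert couples implies the existence of a contraction of couples taking one vector to the other. We apply it to the norms $\|h\|$ and $\|N^{-1/2}h\|$, whose quadratic $K$-functional is $x\langle h|(N+x)^{-1}|h\rangle$.}
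\emph{Let $N,N'$ be positive invertible operators on finite-dimensional Hilbert spaces, and let $h,h'$ be vectors such that
$$
\langle h'|(N'+x)^{-1}|h'\rangle\le\langle h|(N+x)^{-1}|h\rangle\qquad\textrm{for all }x>0 .
$$
Then there is a contraction $T$ with $Th=h'$ and $TNT^*\le N'$.}

\begin{lemma}\label{chan}
If $w\succeq w'$ then there is a channel from $\T(\H_w)$ to $\T(\H_{w'})$ that maps $N_w$, $\pr e$, $\pr{h_w}$ and $|h_w\rangle\langle e|$ to the corresponding operators for $w'$.
\end{lemma}

\begin{proof}
Take $T$ from Ameur's theorem and extend it by $Te=e$. Choose a state $\vartheta$ such that $N_{w'}-TN_wT^*$ is a nonnegative multiple of $\vartheta$, and put
$$
\Lambda(\varrho)=T\varrho T^*+\Tr[(I-T^*T)\varrho]\,\vartheta .
$$
Since $N_w$ and $N_{w'}$ have the same trace, $\Lambda(N_w)=N_{w'}$. The contraction $T$ preserves the norms of $e$ and $h_w$, so $I-T^*T$ annihilates both vectors. This gives the remaining relations.
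\end{proof}

For a scheme we write $\H_i,N_i,h_i,e_i$ for the objects attached to $w_i$. There are channels $\Lambda_{ji}:\T(\H_i)\to\T(\H_j)$, $i\le j$, with the properties in Lemma \ref{chan} and such that
\begin{equation}\label{comp}
\Lambda_{ii}=\mathrm{Id},\qquad\Lambda_{kj}\circ\Lambda_{ji}=\Lambda_{ki}.
\end{equation}
On a finite subset of $I$ they are obtained by composing channels between neighbours. In general, exhaust $I$ by finite subsets and take a diagonal subsequence along which every $\Lambda_{ji}$ converges. This is possible, and preserves (\ref{comp}), because all the spaces $\H_i$ are finite-dimensional.

Let $\H=\bigoplus_{i\in I}(\H_i\oplus L^2(\R_+))$. Define
$$
V_t=\bigoplus_i\bigl(\sqrt{P_{ii}(t)}\,I\oplus S_t\bigr),\qquad\Omega=\bigoplus_i\bigl(0\oplus\pr{\sqrt{g_i}}\bigr).
$$
Note that $\Tr\Omega<1$.

\begin{proposition}\label{P2}
Let either $\omega_j=N_j$ for all $j$, or $\omega_j=\pr{e_j}$ for all $j$. There is a QDS on $\T(\H)$ that fixes all operators on $\H_*$ and satisfies
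$$
\Phi_t(X)=\sum_jp_j(t)\Lambda_{jo}(X)\quad\bigl(X\in\T(\H_o)\bigr),\qquad
\Phi_t(\omega_o+\Omega)=\sum_jq_j(t)\omega_j+V_t\Omega V_t^* .
$$
\end{proposition}

\begin{proof}
Let $\varrho_i$ denote the compression of $\varrho\in\T(\H)$ to $\H_i$. Let $\Pi_i$ be the spectral measure of the coordinate in the $i$-th copy of $L^2(\R_+)$. Put
$$
\Phi_t(\varrho)=V_t\varrho V_t^*+\sum_{i<j}P_{ij}(t)\Lambda_{ji}(\varrho_i)+\sum_{i\le j}\int_0^tP_{ij}(t-u)\Tr[\varrho\,\Pi_i(du)]\,\omega_j .
$$
This map is completely positive, and it preserves the trace by (\ref{CK}). The stated formulas follow by substitution.

The compression of $\Phi_t(\varrho)$ to $\H_j$ is
\begin{equation}\label{block}
\sum_{i\le j}\Bigl(P_{ij}(t)\Lambda_{ji}(\varrho_i)+\int_0^tP_{ij}(t-u)\Tr[\varrho\,\Pi_i(du)]\,\omega_j\Bigr).
\end{equation}
All its other blocks are those of $V_t\varrho V_t^*$, so they obey the semigroup law. In particular, $\Tr[\Phi_t(\varrho)\Pi_i(du)]=\Tr[\varrho\,\Pi_i(t+du)]$.

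Using this relation, (\ref{CK}), (\ref{comp}) and $\Lambda_{kj}(\omega_j)=\omega_k$, we find that the compression of $\Phi_s(\Phi_t(\varrho))$ to $\H_k$ is
$$
\sum_{i\le k}\Bigl(P_{ik}(t+s)\Lambda_{ki}(\varrho_i)+\Bigl[\int_0^t+\int_t^{t+s}\Bigr]P_{ik}(t+s-u)\Tr[\varrho\,\Pi_i(du)]\,\omega_k\Bigr).
$$
This is (\ref{block}) at time $t+s$. Hence $\Phi_s\circ\Phi_t=\Phi_{t+s}$.

Finally, let $\varrho\ge0$ and $t\to0$. Then $V_t\varrho V_t^*\to\varrho$, while $\Phi_t(\varrho)-V_t\varrho V_t^*$ is positive with trace tending to zero. So the semigroup is strongly continuous.
\end{proof}

\subsubsection{Proof of Theorem \ref{T3}}

Put $a=c/2$ and $X_w=|h_w\rangle\langle e|+|e\rangle\langle h_w|$. For $w\in\W$ and $s\ge1/2$ consider
$$
B^\pm_{w,s}=cs\pr e+N_w\pm aX_w .
$$
Since $a^2r_w(0)<c/2\le cs$, these operators are positive definite. The function $\lambda\mapsto\lambda+a^2r_w(\lambda)$ is convex, is less than $cs$ at zero, and tends to infinity. So the equation
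\begin{equation}\label{root}
\lambda+a^2r_w(\lambda)=cs
\end{equation}
has a unique positive root $\lambda=\lambda(w,s)$, and $1+a^2r_w'(\lambda)>0$ at this root.

Write $B^\pm=B^\pm_{w,s}$ and $U=2\pr e-I$. Then $B^-=UB^+U$, so
$$
F(B^+,B^-)=\|\sqrt{B^+}\,U\sqrt{B^+}\|_1 .
$$
By Sylvester's law of inertia, the Hermitian operator on the right has exactly one positive eigenvalue. This operator is similar to $UB^+$, which has the eigenvector $e-a(N_w+\lambda)^{-1}h_w$ with eigenvalue $\lambda$, by (\ref{root}). Its trace is $cs-1$. Therefore $F(B^+,B^-)=2\lambda-cs+1$, and
\begin{equation}\label{PsiF}
\Psi(w,s)\doteq\Tr B^+-F(B^+,B^-)=2(cs-\lambda)=2a^2r_w(\lambda).
\end{equation}

This function is admissible. It is bounded by $c$. The root $\lambda(w,\cdot)$ is smooth, strictly increasing and concave, being the inverse of a convex increasing function. So the two expressions in (\ref{PsiF}) give (a). Differentiating (\ref{root}) along a segment of labels gives (b), where $m_{w,s}$ is the point mass at $\lambda=\lambda(w,s)$ with weight
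$$
\frac{2a^2}{1+a^2r_w'(\lambda)} .
$$
The point and the weight are continuous in $w$, since $|r_d(x)|\le\|d\|$ and $|r_d'(x)|\le\|d\|/x$. Any two distinct values of $s$ are separated, which gives (c).

Since $0<\lambda(w,1)\le c$, we also have
\begin{equation}\label{ends}
\Psi(w^+,1)\ge c/4,\qquad\Psi(w^-,1)\le c^2/(2b_1).
\end{equation}

Take a scheme from Proposition \ref{P1} with error $\varepsilon'$, and the QDS from Proposition \ref{P2} with $\omega_j=\pr{e_j}$. Regard $B^\pm_{w^+,1}$ as operators on $\H_o$ and define the states
\begin{equation}\label{states}
\rho^\pm=Z^{-1}\bigl(B^\pm_{w^+,1}+c\,\Omega\bigr),\qquad Z=1+c(1+\Tr\Omega)\in[1,2].
\end{equation}
We have $4a^2r_{w^+}(0)=c$, so $c\pr e+N_{w^+}\pm2aX_{w^+}\ge0$. It follows that $\rho^-/3\le\rho^+\le3\rho^-$.

For $t>0$ the operator $Z\rho^\pm_t$ is the direct sum of the blocks $p_jB^\pm_{w_j,q_j/p_j}$ and the common block $cV_t\Omega V_t^*$. Hence (\ref{PsiF}) gives
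$$
F(\rho^+_t,\rho^-_t)=1-G(t)/Z .
$$

Finally, pass to the $k$-th tensor powers of the semigroup and of both states, with $k=\lceil c^{-3/2}\rceil$. The new states dominate each other with $C=3^k$, and their fidelity is $F(t)=(1-G(t)/Z)^k$. By (\ref{ends}) and Proposition \ref{P1},
$$
F(0)\le e^{-kc/8},\qquad F(+\infty)\ge1-\frac{kc^2}{2b_1}-k\varepsilon',\qquad\int_0^{+\infty}F'(t)\,dt\le k\varepsilon' .
$$
As $n\to+\infty$ we have $c=b_n\to0$, $kc\to+\infty$ and $kc^2\to0$. It remains to choose first $n$ and then $\varepsilon'$. \hfill$\Box$

\begin{remark}
The disturbance of $1-F$ is continuous for every channel, so it has the lower semicontinuity property of \cite[Theorem 1A]{Sh}. But it does not have the uniform property of Theorem \ref{T1}. Otherwise the proof of Theorem \ref{T2}A would apply to $1-F$, contradicting Theorem \ref{T3}.
\end{remark}

\section{Applications}

\subsection{The Petz $f$-divergences}

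A continuous operator convex function $f$ on $[0,+\infty)$ has a unique representation
\begin{equation}\label{frep}
f(x)=f(1)+f'(1)(x-1)+\kappa_f(x-1)^2+\int_{(0,+\infty)}\frac{(x-1)^2}{x+u}\,\mu_f(du)
\end{equation}
with $\kappa_f\ge0$ and a positive measure $\mu_f$ \cite{LR,Hiai}. Let $\rho=\sum_kx_k\pr{\varphi_k}$ and $\sigma=\sum_ly_l\pr{\phi_l}$ be states, expanded in orthonormal bases. Their \emph{Petz $f$-divergence} is
$$
D_f(\rho\|\sigma)=\sum_{k,l}|\langle\varphi_k|\phi_l\rangle|^2\,y_lf(x_k/y_l),
$$
where $0f(0/0)=0$ and $0f(x/0)=x\lim_{y\to+\infty}f(y)/y$ for $x>0$. It does not increase under channels \cite{Petz}, \cite[Theorem 4.1]{Hiai}.

Let $Q_u$ and $Q_\infty$ be the divergences of the operator convex functions $(x-1)^2/(x+u)$ and $(x-1)^2$. They are nonnegative, and by Tonelli's theorem
\begin{equation}\label{Drep}
D_f=f(1)+\kappa_fQ_\infty+\int Q_u\,\mu_f(du).
\end{equation}

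\begin{theorem}\label{T4}
For a continuous operator convex function $f$ on $[0,+\infty)$ the following properties are equivalent:
\begin{itemize}
\item[\rm(i)] $\kappa_f=0$ and $\mu_f$ is absolutely continuous with respect to the Lebesgue measure;
\item[\rm(ii)] the function $t\mapsto D_f(\rho_t\|\sigma_t)$ is absolutely continuous for any QDS and any states $\rho,\sigma$ with $D_f(\rho\|\sigma)<+\infty$.
\end{itemize}
If {\rm(i)} fails then {\rm(ii)} fails for some states such that $\rho\le C\sigma$, $C>0$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). The functions $f_1(x)=x\ln x$ and $f_2(x)=-\sqrt x$ have no quadratic term in (\ref{frep}). Their measures have the strictly positive densities $u(1+u)^{-2}$ and $\pi^{-1}\sqrt u\,(1+u)^{-2}$.

Suppose that, for given $\rho,\sigma$ and $i\in\{1,2\}$, the function $D_{f_i}(\rho_t\|\sigma_t)$ is finite and absolutely continuous. We claim that the same then holds for any $f$ satisfying (i) with $D_f(\rho\|\sigma)<+\infty$. Indeed, split the integral in (\ref{Drep}) according to whether $d\mu_f/d\mu_{f_i}\le M$ or not. The decrements of the first part are at most $M$ times those of $D_{f_i}$, so this part is absolutely continuous. The second part is nonnegative and nonincreasing in $t$, and its value at $t=0$ tends to zero as $M\to+\infty$. This proves the claim.

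By Theorem \ref{T2}A and the claim with $i=1$, the function $\Tr\sqrt{\rho_t}\sqrt{\sigma_t}$ is absolutely continuous whenever $D(\rho\|\sigma)<+\infty$. For arbitrary states this applies to the pairs $(\rho,\frac12(\rho+\sigma))$ and $(\sigma,\frac12(\rho+\sigma))$. By Lemma \ref{aff} below, the function $\Tr\sqrt{\rho_t}\sqrt{\sigma_t}$ is therefore absolutely continuous for \emph{all} states. The claim with $i=2$ gives (ii).

\smallskip
Now assume that (i) fails. All terms of (\ref{Drep}) are nonincreasing in time and $\sg$ is additive. So it suffices to make one part of (\ref{Drep}) not absolutely continuous. In both examples below, $\rho$ is supported on the span of finitely many eigenvectors of $\sigma$ with positive eigenvalues. Thus $\rho\le C\sigma$ and $D_f(\rho\|\sigma)<+\infty$.

\emph{The case $\kappa_f>0$.} Use the QDS (\ref{shift}), with one copy of $L^2(\R_+)$. Put
$$
g_\pm=\tfrac1{\sqrt2}(\pm\mathbf 1_{[0,1]}+\mathbf 1_{[1,2]}),\qquad\rho=\pr{g_+},\qquad\sigma=\tfrac12(\pr{g_+}+\pr{g_-}).
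$$
For $t<1$ the vectors $S_tg_\pm$ are linearly independent, so $\langle S_tg_+|\sigma_t^{-1}|S_tg_+\rangle=2$. It follows that
$$
Q_\infty(\rho_t\|\sigma_t)=\Tr\rho_t^2\sigma_t^{-1}-1=1-t/2 .
$$
But $\rho_1=\sigma_1$, so there is a jump at $t=1$.

\emph{The case when $\mu_f$ is not absolutely continuous.} Choose a nonzero measure $\nu\le\mu_f$ carried by a compact Lebesgue null set $Y\subset(0,+\infty)$. Take $n=2$ in Section 3.3.1 and put
$$
\Psi(w,s)=\int\frac{(1+u)^2}{u^2}\sum_k\frac{w(k)}{1+usb_k}\,\nu(du).
$$
This bounded function satisfies (a). It satisfies (b) with $m_{w,s}$ equal to the image of $(1+u)^2u^{-3}s^{-1}\nu(du)$ under $u\mapsto1/(us)$. A pair $(s,s')$ is separated if $\nu\{u\,|\,us'/s\in Y\}=0$. By Fubini's theorem,
$$
\int_0^{+\infty}\nu\{u\,|\,\theta u\in Y\}\,d\theta=0,
$$
so (c) holds too. Proposition \ref{P1} gives a scheme with $\sg(G)>0$.

Take the QDS from Proposition \ref{P2} with $\omega_j=N_j$, and the states
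$$
\rho=\tfrac12\bigl(\pr{h_o}+\pr{e_*}\bigr),\qquad\sigma=\tfrac12\bigl(N_o+\Omega+(1-\Tr\Omega)\pr{e_*}\bigr).
$$
For any two states we have
$$
Q_u=1+\frac1u-\frac{(1+u)^2}{u}\sum_{k,l}|\langle\varphi_k|\phi_l\rangle|^2\frac{x_ky_l}{x_k+uy_l}.
$$
Consider the last sum for $\rho_t,\sigma_t$. The vector $e_*$ contributes a constant, and the copies of $L^2(\R_+)$ contribute zero. The blocks $\frac12p_j\pr{h_j}$ and $\frac12q_jN_j$ contribute
$$
\frac{p_j}{2u}\Bigl(1-\sum_k\frac{w_j(k)}{1+u(q_j/p_j)b_k}\Bigr).
$$
Since $\sum_jp_j(t)=1$, we obtain
$$
\int Q_u(\rho_t\|\sigma_t)\,\nu(du)=\mathrm{const}+\tfrac12G(t),
$$
which is not absolutely continuous.
\end{proof}

The proof of the next lemma uses the comparison of resolvents that underlies Petz's monotonicity theorem and its quantitative form \cite{Petz,CV}.

\begin{lemma}\label{aff}
Let $\Phi$ be a channel and let $d(\rho,\sigma)=\Tr\sqrt{\Phi(\rho)}\sqrt{\Phi(\sigma)}-\Tr\sqrt\rho\sqrt\sigma$. Then for all $\rho,\sigma\in\T_+(\H)$
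$$
d(\rho,\sigma)\le2d(\rho,\rho+\sigma)+2d(\sigma,\rho+\sigma).
$$
\end{lemma}

\begin{proof}
The function $\Tr\sqrt\rho\sqrt\sigma$ is invariant under isometries, and it is trace-norm continuous by the Powers--St\o rmer inequality. By the Stinespring theorem and approximation, we may assume that $\Phi$ is a partial trace on a finite-dimensional space and that $\rho,\sigma$ are invertible. A prime denotes the corresponding object for the marginals, tensored with the identity.

For $u>0$ the quadratic function
$$
a\mapsto\|(I-a)\rho^{1/2}\|_2^2+u^{-1}\|\sigma^{1/2}a\|_2^2
$$
is minimized at $a_u=u(u+\mathsf M)^{-1}(I)$, where $\mathsf M(a)=\sigma a\rho^{-1}$. Its minimum is $\langle\rho^{1/2},\mathsf M(u+\mathsf M)^{-1}\rho^{1/2}\rangle$. The integral of this minimum against $u^{-1/2}du$ is $\pi\Tr\sqrt\rho\sqrt\sigma$. The value of the function at $a_u'$ is the minimum for the marginals. Hence
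$$
\pi d(\rho,\sigma)=\int_0^{+\infty}\Bigl(\|(a_u'-a_u)\rho^{1/2}\|_2^2+u^{-1}\|\sigma^{1/2}(a_u'-a_u)\|_2^2\Bigr)\frac{du}{\sqrt u}.
$$
Interchanging $\rho$ and $\sigma$ replaces $a_u$ by $I-a_{1/u}^*$, and so interchanges the integrals of the two terms.

For $z=\frac14+\mathrm iy$, $y\in\R$, we have
$$
\int_0^{+\infty}(I-a_u)u^{z-1}du=\frac{\pi}{\sin\pi z}\,\sigma^z\rho^{-z}.
$$
Put $W_z(\sigma,\rho)=(\sigma^z\rho^{-z}-\sigma'^{\,z}\rho'^{\,-z})\rho^{1/2}$. The Plancherel theorem for the Mellin transform gives
\begin{equation}\label{Mel}
d(\rho,\sigma)=\frac12\int_\R\frac{\|W_z(\sigma,\rho)\|_2^2+\|W_z(\rho,\sigma)\|_2^2}{|\sin\pi z|^2}\,dy .
\end{equation}

With $\omega=\rho+\sigma$ we have the identity
$$
W_z(\sigma,\rho)=W_z(\sigma,\omega)\,\omega^{z-1/2}\rho^{1/2-z}+\sigma'^{\,z}\omega'^{\,-z}\,W_z(\omega,\rho).
$$
The two extra factors are contractions, since $\sqrt\rho\le\sqrt\omega$ and $\sqrt{\sigma'}\le\sqrt{\omega'}$. Thus
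$$
\|W_z(\sigma,\rho)\|_2^2\le2\|W_z(\sigma,\omega)\|_2^2+2\|W_z(\omega,\rho)\|_2^2 .
$$
It remains to add the same inequality with $\rho$ and $\sigma$ interchanged, and to apply (\ref{Mel}).
\end{proof}

For $\alpha\in(0,1)\cup(1,2)$ the function $x^\alpha/(\alpha-1)$ has no quadratic term in (\ref{frep}), and its measure has density proportional to $u^\alpha(1+u)^{-2}$. So Theorem \ref{T4} and its proof imply the following.

\begin{corollary}
The Petz--R\'enyi divergence $(\alpha-1)^{-1}\ln\Tr\rho^\alpha\sigma^{1-\alpha}$ of any order $\alpha\in(0,1)\cup(1,2)$ is absolutely continuous along every QDS, provided that it is initially finite. For $\alpha=2$ it can be finite and have a jump.
\end{corollary}

For commuting states $F(\rho,\sigma)=\Tr\sqrt\rho\sqrt\sigma$. So the choice $f(x)=-\sqrt x$ shows that Theorem \ref{T3} has no commutative counterpart.

\begin{corollary}\label{C2}
If $\{\Phi_t\}$ is a QDS and the states $\rho_t$ and $\sigma_t$ commute for each $t$, then $F(\rho_t,\sigma_t)$ is absolutely continuous.
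\end{corollary}

\subsection{The quantum Fisher information}

Let $\omega=\sum_ky_k\pr k$ be a state, and let $X$ be a traceless Hermitian operator with $-\omega\le X\le\omega$. The quantum Fisher information (for the symmetric logarithmic derivative) of the family $\omega+\theta X$ at $\theta=0$ is
$$
\mathcal I(\omega,X)=\sum_{y_k+y_l>0}\frac{2|\langle k|X|l\rangle|^2}{y_k+y_l}.
$$

\begin{proposition}
For any $\varepsilon>0$ there are a QDS and $\omega,X$ as above such that $\mathcal I(t)=\mathcal I(\Phi_t(\omega),\Phi_t(X))$ is continuous, nonincreasing and nonconstant, and
$$
\int_0^{+\infty}|\mathcal I'(t)|\,dt\le\varepsilon\bigl(\mathcal I(0)-\mathcal I(+\infty)\bigr).
$$
\end{proposition}

\begin{proof}
Apply Proposition \ref{P1}, with a sufficiently small error, to the admissible function $\Psi(w,s)=4a^2r_w(cs)$. For the resulting scheme take the QDS and the states (\ref{states}) as in Section 3.3.4. Put $\omega=\frac12(\rho^++\rho^-)$ and $X=\frac12(\rho^+-\rho^-)$. The blocks of $Z\Phi_t(\omega)$ and $Z\Phi_t(X)$ on $\H_j$ are $cq_j\pr{e_j}+p_jN_j$ and $ap_jX_{w_j}$. Hence $\mathcal I(t)=G(t)/Z$.
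\end{proof}

\section{Concluding remarks and open questions}

Along quantum dynamical semigroups, the continuity of the QRE proved in \cite{Sh} improves to absolute continuity and no further. This improvement does not follow from monotonicity, joint convexity and continuity of the disturbance, since $1-F$ has all three properties. Within the Petz family it comes from averaging: no single divergence $Q_u$ is absolutely continuous along all semigroups, but every mixture of them with a density is, whenever it is finite.

The following questions are not settled here.
\begin{itemize}
\item Theorem \ref{T3} makes the absolutely continuous part of the fidelity arbitrarily small, but we have not shown that it can vanish. Is there a QDS on $\T(\H)$ along which the fidelity is nonconstant and has zero derivative almost everywhere?
\item Both states in our example evolve. Can the fidelity with a stationary state fail to be absolutely continuous?
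\item By Theorem \ref{T3}, absolute continuity fails for the sandwiched R\'enyi divergence of order $1/2$, which equals $-2\ln F$. By Theorem \ref{T2}, it holds at order $1$. Does it hold at every finite order greater than $1/2$?
\end{itemize}

\end{document}
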